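# No Fixed Independent Prior Cures Incomplete Learning in Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two arms are identical, UCB divides its samples evenly between them, while Thompson Sampling with a standard prior generally does not. Kalvit and Zeevi (2021) called this *incomplete learning* and raised the question of how to repair it. We show that no fixed choice of independent priors repairs it. Take Bernoulli or Gaussian rewards and any two priors, however singular. For almost every common mean in their support, the fraction of pulls given to an arm does not converge in probability to any constant in $(0,1)$. If the arms share a prior, then with probability one the smaller fraction comes arbitrarily close to zero infinitely often. No regret bound or regularity of the prior is assumed. Two examples mark the limits of this result. A fixed prior with full support can achieve balance on average over the common mean. A horizon-dependent prior can achieve deterministic sampling rates at every gap, with worst-case regret exceeding $\sqrt n$ by an arbitrarily slowly growing factor.

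## 1 Introduction

**Background and motivation.** Regret says nothing about how a bandit algorithm treats equally good arms. Yet this matters when the arms are treatments in a trial or sellers on a platform. Kalvit and Zeevi (2021) proved that two-armed UCB has asymptotically deterministic sampling rates at every gap. With identical arms, each fraction $N_i(n)/n$ tends to $1/2$ in probability and almost surely stays bounded away from zero in the limit. They also proved that Thompson Sampling (TS) can behave very differently. Under uniform priors, if both arms always pay $1$, then $N_1(n)/n$ is asymptotically uniform on $[0,1]$.

That example uses one prior and one degenerate instance. Since the prior is the only design choice in TS, it is natural to ask whether a better prior would give the "best of both worlds" that they sought. This paper answers the question for priors that are independent across arms.

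**Two priors that appear to work.** Under a finitely supported prior, both posteriors typically settle on the same atom, and tie-breaking then splits the pulls evenly.

Optimism offers a second mechanism. With unit-variance Gaussian rewards and the prior $\mathcal N(s,1)$, where $s$ is large, an arm pulled $k$ times receives a bonus of about $s/k$. The bonus favors the arm that lags behind, and it dominates the noise until $k$ is of order $s^2$.

The first prior has limited resolution, and the second works for a limited time. One might hope to remove these limits by superposing such priors at infinitely many scales. The result would be very irregular, and its posteriors need not be approximately normal. Our lower bound rules out every such construction.

**Previous work.** Diffusion limits for TS were obtained by Kuang and Wager (2024) and Fan and Glynn (2021). Han (2026) identified a non-degenerate limit law for the allocation among tied arms under Gaussian TS and related randomized indices. Limit laws for Beta priors are the subject of arXiv:2612.47415. These works concern specific or regular priors.

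Chen and Lu (2026), answering a question of Praharaj and Khamaru (2025), showed that Gaussian bandit policies with $\mathcal O(\sqrt n)$ worst-case regret have unstable allocations at ties. Their theorem leaves room for a prior that achieves balance at slightly larger regret, as UCB does.

The known repairs change more than the marginal priors. Halder, Pan and Khamaru (2025) and Yan and Zhong (2026) inflate the sampling variance or add a bonus. Pawel and Held (2025) make the arms dependent by placing prior mass on the event that they are equal. To our knowledge, no earlier result excludes a repair by independent priors.

**Contributions.** Theorem 1 extends incomplete learning to every common prior and almost every mean in its support, both in probability and along almost every sample path. Theorem 2 rules out convergence to a fixed interior split even when the arms have different priors. Theorem 3 shows that exceptional means and exceptional horizons must both be allowed. Theorem 4 shows that the obstruction disappears when the horizon is known. The main tool, Proposition 1, is a statement about posteriors under an arbitrary prior and does not involve bandits.

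**Organization of the paper.** §2 describes the model, §3 states and discusses the results, and §4 lists open problems. Complete proofs are in the appendices.

## 2 The model and notation

**Notation.** We write $N_i(t)$ for the number of pulls of arm $i\in\{1,2\}$ in the first $t$ rounds, and $\mathcal F_t$ for the history of those rounds. "Almost every $\theta$" refers to Lebesgue measure.

**The model.** Rewards are independent. They come from an exponential family with densities $e^{\theta x-b(\theta)}$ with respect to a fixed measure, where
$$\theta\in\mathbb R,\qquad 0<b''(\theta)\le1 .$$
This includes $\mathcal N(\theta,1)$, and Bernoulli$(q)$ with $\theta=\log(q/(1-q))$. The mean $b'(\theta)$ is a smooth function of $\theta$ with positive derivative, so "almost every $\theta$" also means "almost every mean."

A prior is any Borel probability measure on $\mathbb R$. Except in Theorem 4, priors do not depend on the horizon and both arms have the same true parameter $\theta$. We write $\mathbb P_\theta$ for the law of the run.

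> **Algorithm 1. Thompson Sampling with independent priors.**
>
> **Input:** priors $\nu_1,\nu_2$. In each round:
> 1. Draw $\eta_1,\eta_2$ independently from the two current posteriors.
> 2. Play the arm with the larger draw, breaking ties with a fair coin.
> 3. Update that arm's posterior by Bayes' rule.

## 3 Main results

### 3.1 Arm-sampling rates under an arbitrary prior

**Theorem 1 (Incomplete learning under every common prior).** *Let $\nu_1=\nu_2=\nu$ be any prior, and let $\Lambda>0$. The following hold for almost every $\theta\in\operatorname{supp}\nu\cap[-\Lambda,\Lambda]$.*

*(I) For every $\delta\in(0,1)$,*
$$\limsup_{n\to\infty}\ \mathbb P_\theta\big(N_1(n)\le\delta n\big)\ge c(\delta,\Lambda)>0,$$
*where the constant depends on the reward family but not on $\nu$.*

*(II) With $\mathbb P_\theta$-probability one,*
$$\liminf_{n\to\infty}\frac{\min\{N_1(n),N_2(n)\}}{n}=0 .$$

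**Discussion and intuition.** By symmetry, $\mathbb E_\theta N_1(n)=n/2$. Part (I) therefore rules out concentration around any deterministic sequence. Part (II) concerns the pathwise property that Kalvit and Zeevi associate with complete learning, namely a linear share of the samples for each arm. That property has probability zero.

If $\nu$ has a density that is continuous and positive at $\theta$, the proof applies at that particular $\theta$. For Beta priors, both conclusions thus hold at every $q\in(0,1)$.

To see why irregular priors do not help, consider a posterior that lies above the truth and descends as data arrive. It favors the arm with fewer pulls, which promotes balance. A posterior that rises from below does the opposite: the first arm to rise shuts out the other. Now the displacement of the posterior mean is proportional to the slope of the log marginal likelihood, and the integral of that slope is limited. A fixed prior therefore cannot remain strongly optimistic at all small scales on a set of positive measure.

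**Proof sketch.** Consider the posterior after $m$ observations whose average equals the true mean. For almost every $\theta$, we find infinitely many $m$ of one of two kinds:

- the posterior has substantial mass on two separated sets at scale $m^{-1/2}$;
- its median leaves the region below the truth and stays out for a number of steps proportional to $m$.

At such an $m$, reward fluctuations of order $\sqrt m$ allow the leading arm to block the other for a long time. The posterior may jump abruptly, so it matters exactly which arm passes $m$ pulls first. We handle this by showing that the allocation is monotone in the rewards. Being ahead is then positively correlated with the required fluctuations. The full proof is in Appendices B–D. $\square$

Giving the arms different priors does not restore balance.

**Theorem 2 (Different priors).** *Let $\nu_1,\nu_2$ be any priors. For almost every $\theta\in\operatorname{supp}\nu_1\cup\operatorname{supp}\nu_2$, there is no $\lambda\in(0,1)$ such that $N_1(n)/n\xrightarrow{p}\lambda$ under $\mathbb P_\theta$.*

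The proof is in Appendix E. In particular, if a fixed joint prior with full support balances identical arms for a positive-measure set of means, it must make the arms dependent. The prior of Pawel and Held (2025) is dependent, and they prove balance for it in a normal model.

### 3.2 What an independent prior can achieve

Theorem 1 allows a null set of exceptional means, and part (I) concerns a subsequence of horizons that may depend on the mean. Both features are necessary.

**Theorem 3 (Balance on average).** *Let $G$ be an atomless probability measure on $\mathbb R$. There is a common prior $\nu$ with support $\mathbb R$ such that:*

*(I) $N_1(n)/n\to1/2$ almost surely, for each $\theta$ in a dense set;*

*(II) as $n\to\infty$,*
$$\int\mathbb E_\theta\left|\frac{N_1(n)}n-\frac12\right|G(d\theta)\to0 .$$

**Discussion.** For example, draw $q$ uniformly from $(0,1)$ and give both arms Bernoulli$(q)$ rewards. Under a suitable prior, $N_1(n)/n\to1/2$ in probability. By Theorem 1, the same convergence fails conditionally on almost every value of $q$.

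The construction adds atoms one at a time, with very rapidly decreasing weights. Each new atom disturbs only a small set of means, although almost every mean is disturbed infinitely often. We claim no useful regret rate for this prior. The proof is in Appendix F.

With a known horizon, the optimistic prior from §1 is enough. In the next statement, $\Delta=|\mu_1-\mu_2|$, $i^*$ is an optimal arm, and $\mathbb ER_n=\Delta\,\mathbb E[n-N_{i^*}(n)]$ is the expected regret.

**Theorem 4 (Known horizon).** *Let arm $i$ have $\mathcal N(\mu_i,1)$ rewards, where $\mu_i\in[-1,1]$ may depend on $n$. At horizon $n$, give both arms the prior $\mathcal N(s_n,1)$, where $s_n/\sqrt n\to\infty$ and $s_n/n\to0$.*

*(I) If $n\Delta/s_n\to d\in[0,\infty]$, then $N_{i^*}(n)/n\xrightarrow{p}\lambda(d)$. Here $\lambda(\infty)=1$, and otherwise $\lambda(d)$ is the solution in $[1/2,1)$ of*
$$\frac1{1-\lambda}-\frac1\lambda=d .$$

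*(II) The worst-case regret satisfies $\sup_{\mu_1,\mu_2}\mathbb ER_n\sim s_n$.*

**Discussion.** Part (I) gives exact posterior sampling the small, moderate and large gap regimes that Kalvit and Zeevi found for UCB. The regret can exceed $\sqrt n$ by an arbitrarily slowly growing factor, and by Chen and Lu (2026) some growing factor is necessary.

The mechanism is a familiar form of optimism; compare Feel-Good TS (Zhang, 2022) and the bonuses proportional to $1/N_i$ of Simchi-Levi, Zheng and Zhu (2022). Theorem 1 shows that no single prior can implement it at all horizons. The proof is in Appendix G.

## 4 Concluding remarks and open problems

For two arms, incomplete learning follows from posterior sampling with fixed independent priors of full support. It does not depend on conjugacy, smoothness or small regret.

Three questions remain. First, does Theorem 1 hold for three or more tied arms? Proposition 1 applies unchanged, but our monotonicity argument uses two arms. Second, does the pathwise conclusion of Theorem 1 hold for different priors? Third, can a prior satisfy Theorem 3(II) and also have worst-case regret within logarithmic factors of $\sqrt n$?

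---

**Organization of the appendices.** Appendix A collects standard facts. Appendix B proves the proposition on arbitrary priors. Appendix C relates it to the algorithm. Appendices D–G prove Theorems 1–4.

## A Auxiliary results

**Fact 1 (Tilting).** *Let $Q,Q'$ be probability measures on $\mathbb R$ with $dQ'/dQ\propto e^{\phi}$. If $\phi$ is nondecreasing, then $Q'$ stochastically dominates $Q$. For any $\phi$, and Borel sets $U,V$ with $Q(V)>0$,*
$$Q'(U)\le\frac{Q(U)}{Q(V)}\exp\Big(\sup_U\phi-\inf_V\phi\Big).\tag{1}$$

The first assertion is the usual monotone likelihood ratio property. The second follows by restricting the normalizing integral to $V$.

Let $\kappa(\theta,\eta)=b(\eta)-b(\theta)-b'(\theta)(\eta-\theta)$ be the Kullback–Leibler divergence. For a prior $\nu$ and an integer $m\ge1$, define
$$W_m(\theta)=-\log\int e^{-m\kappa(\theta,\eta)}\nu(d\eta),\qquad \pi_{m,\theta}(d\eta)=e^{W_m(\theta)-m\kappa(\theta,\eta)}\nu(d\eta).$$
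Thus $\pi_{m,\theta}$ is the posterior formula evaluated at count $m$ and sample mean $b'(\theta)$. Let $T_m(\theta)$ be its mean. We also use the standardized coordinate
$$\zeta_{m,\theta}(\eta)=\operatorname{sgn}(\eta-\theta)\sqrt{2m\kappa(\theta,\eta)} .$$

**Fact 2.**

*(a) $d\pi_{m,\theta'}/d\pi_{m,\theta}\propto\exp\{m(b'(\theta')-b'(\theta))\eta\}$. In particular, $T_m$ is nondecreasing.*

*(b) $W_m(\theta)$ is nondecreasing in $m$, and $W_m'(\theta)=-m\,b''(\theta)\,(T_m(\theta)-\theta)$.*

*(c) If $\theta\in\operatorname{supp}\nu$, then $T_m(\theta)\to\theta$.*

*(d) $\zeta_{m,\theta}$ is strictly increasing and $\sqrt m$-Lipschitz.*

**Proof.** Parts (a) and (b) are direct calculations; the derivative identity is a form of Tweedie's formula (see Efron, 2011). The integrals converge because $\kappa(\theta,\cdot)$ is convex and vanishes only at $\theta$, so it grows at least linearly.

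For (c), the integral of $|\eta-\theta|e^{-m\kappa}$ outside any neighborhood of $\theta$ is exponentially small. On the other hand, $W_m(\theta)=o(m)$, since every neighborhood has positive prior mass.

For (d), the bound $\partial_\eta^2\kappa\le1$ gives $(\partial_\eta\kappa)^2\le2\kappa$. $\square$

**Fact 3 (Harris's inequality; Harris, 1960).** *Two bounded, coordinatewise nondecreasing functions of finitely many independent real random variables have nonnegative covariance.*

In Appendices B–E, fix $\Lambda$ and put $\gamma=\min_{[-\Lambda-1,\Lambda+1]}b''\in(0,1]$. For $\theta,\eta$ in that interval,
$$\gamma(\eta-\theta)^2/2\le\kappa(\theta,\eta)\le(\eta-\theta)^2/2 .\tag{2}$$

## B Posteriors under an arbitrary prior

Let $P_{m,\theta}$ be the law of $\zeta_{m,\theta}$ under $\pi_{m,\theta}$. For given $\theta$, call an integer $m$:

- **low** if $P_{m,\theta}(-\infty,-1]>1/2$;
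- an **$\epsilon$-exit** if $m$ is low and no integer in $(m,(1+\epsilon)m]$ is low;
- a **$C$-split** if, for some $c$, both $[-C,c-1/C]$ and $[c+1/C,C]$ have $P_{m,\theta}$-probability at least $1/C$.

**Proposition 1.** *There are $\epsilon\in(0,1)$ and $C<\infty$, depending only on $\gamma$, with the following property. For every prior $\nu$, almost every $\theta\in\operatorname{supp}\nu\cap[-\Lambda,\Lambda]$ has infinitely many $\epsilon$-exits or infinitely many $C$-splits.*

The proof turns a one-sided bound on a set of positive measure into a two-sided bound near its density points. In this respect it follows the pattern of the classical Denjoy–Young–Saks and local Fatou theorems.

### B.1 Constants and a reduction

Choose, in this order,
$$D=\lceil600/\gamma\rceil,\qquad L=4D^2,\qquad \beta=\frac1{\lceil 11600L^2/\gamma\rceil},$$
$$\epsilon=\frac{\gamma^2\beta^2}5,\qquad H_0=\frac1{\gamma\beta^2},\qquad C=2e^{57H_0}.$$
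Note that $2e^{-\gamma H_0}\le1/4$ and $\log(8/\beta)\le H_0$.

Suppose the proposition fails. A point with finitely many exits either has finitely many low counts, or has a low count in $[m'/(1+\epsilon),m']$ for every large $m'$. In the first case, every large integer $m'$ satisfies
$$P_{m'',\theta}[-1,\infty)\ge1/2\quad\text{for some integer }m''\in[m'/(1+\epsilon),m'] .\tag{3}$$
In the second case, the same holds with $(-\infty,1]$ in place of $[-1,\infty)$.

Reflecting the parameter and the rewards exchanges these two statements. It preserves $\gamma$ and the notion of a split. We may therefore assume that there are a non-null set $E\subseteq\operatorname{supp}\nu\cap[-\Lambda,\Lambda]$ and an integer $m_0$ such that, for every $\theta\in E$:

- (3) holds for all $m'\ge m_0$;
- no $m\ge m_0$ is a $C$-split.

Call an interval $I=[x,x+r)$ **covered** if every subinterval of $[x-10r,x+10r]$ of length $\beta r$ meets $E$. Call it **resolved at $m$** if
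$$|T_m(\theta)-\theta|\le r\qquad\text{for all }\theta\in[x-9r,x+9r].$$
All intervals $I$ below lie inside one interval of length at most $\sqrt\gamma/20$ that meets $E$. This ensures that (2) applies wherever we use it.

### B.2 Passing to a smaller scale

In this subsection, let $I=[x,x+r)$ be covered and resolved at $m\ge m_0$. Suppose that $H:=mr^2\ge H_0$, and put $h=\beta r$. Then $\gamma mh^2\ge1$.

**Step 1: concentration.** Let $|\theta-x|\le8r$ and $\tau=m(b'(\theta+r)-b'(\theta))\ge\gamma mr$. The cumulant generating function of $\eta-\theta$ under $\pi_{m,\theta}$ is convex and vanishes at zero. Its derivative at $\tau$ is $T_m(\theta+r)-\theta\le2r$, so its value there is at most $2r\tau$. Chernoff's bound, and the same argument on the left, give
$$\pi_{m,\theta}(|\eta-\theta|\le3r)\ge1-2e^{-\gamma H}\ge3/4 .\tag{4}$$
By Fact 1, the probability of $\{\kappa(\theta,\eta)\le9r^2/2\}$ is nondecreasing in the count. Together with (2), this yields
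$$\pi_{m'',\theta}\big(|\eta-\theta|\le3r/\sqrt\gamma\big)\ge3/4\qquad\text{for all }m''\ge m .\tag{5}$$

**Step 2: a one-sided bound.** We claim that, for every integer $m'\ge2m$,
$$T_{m'}(\theta)\ge\theta-8h\qquad\text{for }\theta\in[x-7r,x+2r].\tag{6}$$

Choose $\theta''\in E\cap[\theta-2h,\theta-h]$, and take $m''\ge m$ from (3) at $\theta''$. Write $v=\eta-\theta''$. Since $\gamma m''h^2\ge1$, the inequality $\zeta_{m'',\theta''}\ge-1$ implies $v\ge-h$. By (3) and (5), the set
$$V=\{-h\le v\le3r/\sqrt\gamma\}$$
has $\pi_{m'',\theta''}$-probability at least $1/4$.

The density of $\pi_{m',\theta}$ with respect to $\pi_{m'',\theta''}$ is proportional to $e^\phi$, where
$$\phi=\tau v-(m'-m'')\kappa(\theta'',\eta),\qquad \tau=m'(b'(\theta)-b'(\theta''))\ge\gamma m'h\ge1/h .$$
On $V$ we have
$$(m'-m'')\kappa(\theta'',\eta)\le\frac{9\epsilon m'r^2}{2\gamma}\le\gamma m'h^2\le\tau h ,$$
so $\phi\ge-2\tau h$ there. Everywhere, $\phi\le\tau v$. By (1),
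$$\pi_{m',\theta}(v\le-2h-y)\le4e^{-\tau y}\qquad(y\ge0).$$
Integrating gives $T_{m'}(\theta)\ge\theta''-2h-4/\tau\ge\theta-8h$, which is (6).

**Step 3: an integral bound.** Put $\theta_-=x-4r$. By (4), some interval $U\subseteq[x-7r,x-r]$ of length $h$ has $\pi_{m,\theta_-}(U)\ge\beta/8$. Hence $\nu(U)\ge(\beta/8)e^{-W_m(\theta_-)}$. For $y\in U$, it follows that
$$W_{m'}(y)\le m'h^2/2+W_m(\theta_-)+\log(8/\beta).$$
Since $I$ is resolved at $m$, Fact 2(b) gives
$$W_{m'}(x+2r)\ge W_m(x+2r)\ge W_m(\theta_-)-6H .$$
Subtracting, and using Fact 2(b) again,
$$\int_y^{x+2r}b''(\theta)\,(T_{m'}(\theta)-\theta)\,d\theta\le\frac{7H}{m'}+\frac{h^2}2 .$$
By (6), the negative part of the integrand is at most $8h$. The range has length at most $9r$ and contains $[x-r,x+2r]$. Therefore
$$\gamma\int_{x-r}^{x+2r}|T_{m'}(\theta)-\theta|\,d\theta\le\frac{7H}{m'}+145\beta r^2 .\tag{7}$$

**Step 4: counting unresolved subintervals.** Divide $I$ into $L$ children of length $r'=r/L$, and put $H'=m'r'^2$. If a child $[x',x'+r')$ is not resolved at $m'$, then monotonicity of $T_{m'}$ gives
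$$\int_{x'-10r'}^{x'+10r'}|T_{m'}(\theta)-\theta|\,d\theta\ge r'^2/2 .$$
These ranges lie in $[x-r,x+2r]$ and cover almost every point at most $20$ times. By (7), the number of unresolved children is at most
$$\frac{280H}{\gamma H'}+\frac{5800\beta L^2}\gamma\le\frac{280H}{\gamma H'}+\frac12 .$$
We use two choices of $m'$:

- At $m'=L^2m/2$, where $H'=H/2$, all but at most $D$ children are resolved.
- At $m'=DL^2m$, where $H'=DH$, every child is resolved.

Assign each child the first of these two counts at which it is resolved. The average of $H'$ over the children is then at most
$$H/2+D^2H/L=3H/4 .\tag{8}$$

### B.3 Completing the proof

Apply the Lebesgue density theorem to the closure of $E$. For almost every $\theta\in E$, all sufficiently small $L$-adic intervals containing $\theta$ are covered. Hence there are an $L$-adic interval $I_0$ of length at most $\sqrt\gamma/20$, and a non-null set $E'\subseteq E\cap I_0$, such that every $L$-adic subinterval of $I_0$ meeting $E'$ is covered. This includes $I_0$ itself.

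The interval $I_0$ is resolved at every large count. To see this, apply Fact 2(c) at finitely many points of $E$, spaced at most $3\beta|I_0|$ apart, and use monotonicity of $T_m$. Assign $I_0$ such a count $m\ge m_0$, with $H(I_0)=m|I_0|^2\ge2H_0$.

Call an interval *live* if it has an assigned count, is covered, and has $H\ge2H_0$. Assign counts to the children of each live interval as in Step 4. By (8), the sum of $H(I)|I|$ over the live intervals of a generation decays geometrically. So their total length tends to zero.

Some $\theta\in E'$ therefore belongs to a non-live child $I$ of a live interval. This child is covered. It is thus resolved at a count $m\ge m_0$ with
$$H_0\le H=mr^2<2H_0,\qquad r=|I| .$$

By (4), $\pi_{m,\theta+4r}$ gives mass at least $3/4$ to $[\theta+r,\theta+7r]$. On that interval,
$$\frac{d\pi_{m,\theta}}{d\pi_{m,\theta+4r}}\ge\exp\{W_m(\theta)-W_m(\theta+4r)-m\kappa(\theta,\eta)\}\ge e^{-4H-49H/2}\ge e^{-57H_0}.$$
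Its image under $\zeta_{m,\theta}$ lies in $[1,10\sqrt{H_0}]$. Hence $P_{m,\theta}[1,C]\ge1/C$. The same argument on the left gives $P_{m,\theta}[-C,-1]\ge1/C$. So $m$ is a $C$-split for $\theta\in E$, a contradiction. $\square$

## C How one arm blocks the other

Fix a true parameter $\theta\in[-\Lambda,\Lambda]$. Generate each arm's reward sequence in advance. Let $S_i(k)$ be the sum of the first $k$ rewards of arm $i$, minus $kb'(\theta)$. After $k$ pulls, the posterior of arm $i$ is proportional to
$$e^{S_i(k)\eta}\,\pi^i_{k,\theta}(d\eta),\tag{9}$$
where $\pi^i$ is built from $\nu_i$.

Fix a scale $m$ and constants $M\ge2$ and $B>0$. Let $\{i,j\}=\{1,2\}$ and $0<w\le1$. Let $k_i\le k_i'$ and $k_j$ be integers in $[m/M,Mm]$. We say that **arm $i$ on $(k_i,k_i']$ blocks arm $j$ at $k_j$, with width $w$**, if the probability of playing $j$ is at most $w/(8M)$ whenever
$$\begin{aligned}&k_i<N_i\le k_i', &&S_i(N_i)\ge B\sqrt m,\\ &k_j\le N_j\le k_j+wm, &&S_j(N_j)\le-B\sqrt m .\end{aligned}\tag{10}$$
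Increasing $B$ preserves this property. Define the events
$$\mathcal A_i=\{N_i(k_i+k_j+1)>k_i\},\qquad \mathcal C_i=\{N_i\text{ exceeds }k_i'\text{ before }N_j\text{ exceeds }k_j+wm\}.$$
For given $(k_1,k_2)$, the events $\mathcal A_1$ and $\mathcal A_2$ are complementary.

**Lemma 1.** *There is $p=p(B,M,\gamma)>0$ with the following property. Fix $t_0\ge0$ and a history up to $t_0$. For all sufficiently large $m$, if arm $i$ blocks arm $j$ as above, then*
$$\mathbb P_\theta(\mathcal C_i\mid\mathcal F_{t_0})\ge p\,\mathbb P_\theta(\mathcal A_i\mid\mathcal F_{t_0}).$$

**Proof.** All probabilities are conditional on the fixed history. The unobserved rewards remain independent.

Given the reward sequences, the pair of counts is a Markov chain. By (9) and Fact 1, at any fixed pair of counts the probability of playing $i$ is nondecreasing in the rewards of $i$ and nonincreasing in those of $j$.

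Compare two runs whose rewards are ordered in this way, and drive their choices by the same uniform variables. Their values of $N_i(t)$ cannot cross without first being equal. When they are equal, both counts agree, and the next step preserves the order. Hence the probability of $\mathcal A_i$ given the rewards is nondecreasing in the rewards of $i$ and nonincreasing in those of $j$.

Let $\mathcal B$ be the event that $S_i(k)\ge B\sqrt m$ and $S_j(k)\le-B\sqrt m$ for all $k\in[m/M,(M+1)m]$. It is monotone in the same directions. By Donsker's theorem and $b''(\theta)\ge\gamma$, we have $\mathbb P(\mathcal B)\ge2p$ for large $m$, with $p=p(B,M,\gamma)>0$. Fact 3 gives
$$\mathbb P(\mathcal A_i\cap\mathcal B)\ge2p\,\mathbb P(\mathcal A_i).$$

On $\mathcal A_i\cap\mathcal B$, the event $\mathcal C_i$ can fail only if arm $j$ is played more than $wm$ times from states satisfying (10). These plays occur after round $k_i+k_j+1$ and by round $4Mm$. Given the rewards and $\mathcal A_i$, their expected number is at most $4Mm\cdot w/(8M)=wm/2$. Markov's inequality bounds the conditional probability of failure by $1/2$. $\square$

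To verify blocking, use the single coordinate $z=\zeta_{m,\theta}(\eta)$ for both arms and all counts. Let $P^i_k$ be its law under $\pi^i_{k,\theta}$. Then
$$\frac{dP^i_{k'}}{dP^i_k}\propto\exp\Big\{-\frac{k'-k}{2m}z^2\Big\}.\tag{11}$$

Define probability measures $P^{i,\pm}_k\propto e^{\pm Bz}P^i_k$. If $S\ge B\sqrt m$, then $S\eta-B\zeta_{m,\theta}(\eta)$ is nondecreasing, by Fact 2(d). So under (10), the posterior of arm $i$ dominates $P^{i,+}_{N_i}$, and that of arm $j$ is dominated by $P^{j,-}_{N_j}$. Blocking therefore follows if some $c^*$ satisfies
$$P^{i,+}_k(z\le c^*)+P^{j,-}_{k'}(z>c^*)\le\frac w{8M}\tag{12}$$
for all integers $k\in(k_i,k_i']$ and $k'\in[k_j,k_j+wm]$.

**Lemma 2.** *Given $C'\ge1$, $M$ and $w_0\in(0,1]$, there is $B$ with the following property. Suppose $c,c'\in[-C',C']$ satisfy $c'-c\ge1/C'$, and*
$$P^j_{k_j}(-\infty,c]\ge1/C',\qquad P^i_k[c',\infty)\ge1/C'\quad\text{for all }k\in(k_i,k_i'].$$
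*Then arm $i$ on $(k_i,k_i']$ blocks arm $j$ at $k_j$, with some width $w\le w_0$.*

**Proof.** Since $\sum_{l\ge1}1/(l(l+1))=1$, some integer $l\ge1$ satisfies
$$P^j_{k_j}[c-l,c-l+1]\ge\frac1{C'l(l+1)} .$$
Put $w=w_0/l$. Let $c^*$ be the midpoint of $c-l+1$ and $c'$. Its distance from each is at least $l/(2C')$.

By (11), the log density of $P^{j,-}_{k'}$ with respect to $P^j_{k_j}$ is $-Bz-az^2/2$ plus a constant, where $0\le a\le w$. On $[c-l,\infty)$ its slope is at most $-B+C'+1$, which is at most $-B/2$ for large $B$. Applying (1) to each arm bounds the left side of (12) by
$$C'e^{-Bl/(2C')}+C'l(l+1)e^{-Bl/(4C')} .$$
For large $B$, this is at most $w_0/(8Ml)$ for all $l\ge1$ simultaneously. $\square$

The last lemma concerns one prior, so we omit the arm index. Put $m_1=\lfloor(1+\epsilon)m\rfloor$ and $\alpha=(m_1-m)/m$. We assume $m\ge2/\epsilon$, so that $\alpha\in[\epsilon/2,\epsilon]$.

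**Lemma 3.**

*(a) If $m$ is a $C'$-split at $c$, then $P_k[c+1/C',\infty)\ge e^{-MC'^2/2}/C'$ for $m\le k\le Mm$.*

*(b) If $m$ is an $\epsilon$-exit, then $P_k(-1,\infty)\ge1/2$ for $m<k\le m_1$.*

*(c) Suppose $m$ is an $\epsilon$-exit and $P_m[-A-1,-A]\ge1/(4A^2)$ for some $A\in[1,A_1]$. Then $m$ is a $C'$-split, with $C'$ depending only on $A_1$ and $\epsilon$.*

**Proof.** Part (a) follows from (11), because the normalizing constant is at most one.

A count $k$ that is not low satisfies $P_k(z>-\sqrt{m/k})\ge1/2$. This gives (b).

For (c), put $z_0=(1+\epsilon/2)^{-1/2}<1$, so that $P_{m_1}(z>-z_0)\ge1/2$. The assumed mass gives
$$\int e^{-\alpha z^2/2}\,dP_m\ge Z_0:=\frac{e^{-(A_1+1)^2}}{4A_1^2} .$$
By (11), the part of this integral over $z>-z_0$ is at least $Z_0/2$. Choose $z_1>0$ with $e^{-\epsilon z_1^2/4}\le Z_0/4$. Then $P_m[-z_0,z_1]\ge Z_0/4$. Also $P_m[-A_1-1,-1]\ge1/(4A_1^2)$. These two intervals are separated by $1-z_0$, which proves (c). $\square$

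## D Proof of Theorem 1

Let $\theta$ satisfy the conclusion of Proposition 1. Fix $\delta$ and put $M=\lceil2/\delta\rceil$.

### D.1 Blocking at splits and exits

We claim that there is $B=B(M,\gamma)$ such that, at every large $C$-split or $\epsilon$-exit $m$, either arm on $(m,Mm]$ blocks the other at $m$.

For splits, this follows from Lemmas 2 and 3(a).

Let $m$ be an exit. Since $P_m(-\infty,-1]>1/2$, some integer $A\ge1$ satisfies
$$P_m[-A-1,-A]\ge\frac1{2A(A+1)}\ge\frac1{4A^2}.\tag{13}$$
Choose $A_1=A_1(M,\epsilon)\ge2$ so that every $A>A_1$ satisfies
$$A^5e^{-\epsilon A/4}\le\frac14,\qquad 8A^{-3}+4A^2e^{-A/2}+4e^{1-A/2}\le\frac1{8MA}.\tag{14}$$
If $A\le A_1$, Lemma 3(c) reduces the claim to the case of a split.

Suppose $A>A_1$. Let $u$ be the smallest $y\ge A/2$ with $P_m[-y,-A/2]\ge A^{-5}$. By (13), $u\le A+1$, and
$$P_m(-u,-A/2]\le A^{-5},\qquad P_m[-A-1,-u]\ge\frac1{8A^2}.\tag{15}$$
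We verify (12) with $c^*=-u$, $w=1/A$ and any $B\ge M+3$.

*The lagging arm.* Let $m\le k'\le m+m/A$. The log density of $P^-_{k'}$ with respect to $P_m$ has slope at most $-1$ on $[-A-1,\infty)$. Apply (1) to $(-u,-A/2]$ using (15), and to $(-A/2,\infty)$ using (13). This gives
$$P^-_{k'}(z>-u)\le8A^{-3}+4A^2e^{-A/2}.\tag{16}$$

*The leading arm.* For $m<k\le m_1$, Lemma 3(b) and (1) give $P^+_k(z\le-u)\le2e^{1-A/2}$.

For later counts, first apply (1) and (11) with $V=[-u,-A/2]$:
$$P_{m_1}(|z|\ge u+1)\le A^5e^{-\alpha u}\le1/4 .$$
With Lemma 3(b), this shows $P_{m_1}(-1,u+1)\ge1/4$.

Now let $m_1\le k\le Mm$. Up to a constant, the log density of $P_k^+$ with respect to $P_{m_1}$ is $\phi(z)=Bz-az^2/2$, where $0\le a\le M$. This function increases on $(-\infty,0]$. For $z\in(-1,u+1)$,
$$\phi(z)-\phi(-u)=(z+u)\Big(B-\frac{a(z-u)}2\Big)\ge u-1 .$$
By (1), in both ranges of $k$,
$$P_k^+(z\le-u)\le4e^{1-A/2}.\tag{17}$$
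Inequalities (14), (16) and (17) give (12), and the claim follows.

### D.2 Proof of parts (I) and (II)

Apply Lemma 1 with $k_1=k_2=m$ and $k_i'=Mm$, along the infinite sequence of splits or exits. On $\mathcal C_i$, the other arm has
$$N_j(Mm)\le2m\le\delta Mm .$$
For $t_0=0$, symmetry gives $\mathbb P_\theta(\mathcal A_2)=1/2$. This proves (I), with $c(\delta,\Lambda)=p/2$.

For (II), let $\mathcal G$ be the event that $\min_iN_i(n)\le\delta n$ for infinitely many $n$. Given any $\mathcal F_{t_0}$, one of $\mathcal A_1,\mathcal A_2$ has conditional probability at least $1/2$. Lemma 1 and the reverse Fatou inequality give
$$\mathbb P_\theta(\mathcal G\mid\mathcal F_{t_0})\ge p/2\qquad\text{almost surely, for every }t_0 .$$
By Lévy's zero–one law, $\mathbb P_\theta(\mathcal G)=1$. Let $\delta$ tend to zero along a sequence. $\square$

If $\nu$ has a density that is continuous and positive at $\theta$, Laplace's method gives $P_{m,\theta}\Rightarrow\mathcal N(0,1)$. Every large $m$ is then a split, which justifies the remark on Beta priors in §3.1.

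## E Proof of Theorem 2

By symmetry in the arm labels, it suffices to consider $\theta\in\operatorname{supp}\nu_1\cap[-\Lambda,\Lambda]$ satisfying Proposition 1 for $\nu_1$.

There is a constant $C'\ge2$ such that each large split or exit $m$ admits $c_1,c_2\in[-C',C']$ with $c_2-c_1\ge2/C'$ and
$$P^1_m(-\infty,c_1]\ge1/C',\qquad P^1_k[c_2,\infty)\ge1/C'\quad(m<k\le m_1).\tag{18}$$
For a split, use Lemma 3(a). An exit with $P^1_m[-2,-1]\ge1/4$ is a split, by Lemma 3(c). At any other exit, take $c_1=-2$ and $c_2=-1$, and use Lemma 3(b).

Suppose $N_1(n)/n\xrightarrow{p}\lambda\in(0,1)$. Put
$$\rho=\frac{1-\lambda}\lambda,\qquad M=2\max\{\rho,1/\rho\},\qquad \epsilon'=\epsilon/4,\qquad w_0=\epsilon'\min\{1,\rho\}.$$
The counts are monotone, so convergence along finite grids of times gives
$$\max_{t\le4Mm}|N_2(t)-\rho N_1(t)|=o_p(m).\tag{19}$$

Let $c_0=(c_1+c_2)/2$ and $J=[(1-\epsilon')\rho m,(1+2\epsilon')\rho m]$. Let $k_2$ be the last integer in $J$ satisfying
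$$P^2_{k_2}(-\infty,c_0]\ge1/2 .\tag{20}$$
If there is none, let $k_2$ be the first integer in $J$. Put $k_1=m$. One of $\mathcal A_1,\mathcal A_2$ has probability at least $1/2$.

*Case 1: $\mathbb P_\theta(\mathcal A_1)\ge1/2$.* For large $m$, (19) shows that $k_2$ is not the first integer in $J$. So (20) holds. By (18) and Lemma 2, arm 1 on $(m,m_1]$ blocks arm 2 at $k_2$, with width at most $w_0$. By Lemma 1, with probability at least $p/2$ there is a time $t\le4Mm$ with
$$N_1(t)\ge(1+4\epsilon')m,\qquad N_2(t)\le(1+3\epsilon')\rho m .$$

*Case 2: $\mathbb P_\theta(\mathcal A_2)\ge1/2$.* Every integer $k>k_2$ in $J$ has $P^2_k[c_0,\infty)\ge1/2$. By (18) and Lemma 2, arm 2 on that range blocks arm 1 at $m$, with width at most $w_0$. With probability at least $p/2$ there is a time $t\le4Mm$ with
$$N_2(t)\ge(1+2\epsilon')\rho m,\qquad N_1(t)\le(1+\epsilon')m .$$

In both cases $|N_2(t)-\rho N_1(t)|\ge\epsilon'\rho m$. Since $p$ does not depend on $m$, this contradicts (19). $\square$

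## F Proof of Theorem 3

Let $y_1,y_2,\dots$ be distinct points that are dense in $\mathbb R$. We choose weights $a_j>0$ inductively, starting from $a_1=1$, and put $\nu^{(j)}=\sum_{l\le j}a_l\delta_{y_l}$. Normalization does not affect the algorithm. Let $e_j(n)$ be the integral in part (II) under $\nu^{(j)}$.

For $y\ne y'$, the equation $\kappa(\theta,y)=\kappa(\theta,y')$ has at most one solution $\theta$. Outside a countable, hence $G$-null, set of parameters, the values $\kappa(\theta,y_l)$ are therefore distinct. We restrict attention to such $\theta$, and use "nearest" in the sense of $\kappa$.

Let $U_j$ be the set of $\theta$ for which $y_j$ is nearest among $y_1,\dots,y_j$. It lies in one component of $\mathbb R\setminus\{y_1,\dots,y_{j-1}\}$. Since $G$ is atomless and the points are dense, $G(U_j)\to0$.

**Finite priors.** Under $\nu^{(j)}$, both arms are played infinitely often. Indeed, an arm with a frozen posterior has positive mass on the largest atom, so its probability of being played stays bounded away from zero. The conditional Borel–Cantelli lemma rules this out.

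By the strong law, both posteriors concentrate on the nearest atom. The probability of playing arm 1 thus tends to $1/2$, and the martingale strong law gives $N_1(n)/n\to1/2$ almost surely. Choose $n_j>n_{j-1}$, with $n_0=0$, so that $e_j(n)\le1/j$ for all $n\ge n_j$.

**Adding an atom.** Let $y_l$ be nearest to $\theta$ among $y_1,\dots,y_j$. Let $\ell_i(k)$ be the likelihood ratio of $y_{j+1}$ to $y_l$ for the first $k$ rewards of arm $i$, divided by $a_l$.

The posterior under $\nu^{(j+1)}$ is a mixture of the posterior under $\nu^{(j)}$ and $\delta_{y_{j+1}}$. The latter has weight at most $a_{j+1}\ell_i(k)$. For $n\le\infty$, the two runs can therefore be coupled to agree for $n$ rounds, except with probability at most
$$\mathbb E_\theta\min\Big\{1,\ a_{j+1}\sum_{0\le t<n}\big[\ell_1(N_1(t))+\ell_2(N_2(t))\big]\Big\},\tag{21}$$
where the counts are those of the run under $\nu^{(j)}$.

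The sum is finite when $n$ is finite. If $\theta\notin U_{j+1}$, it is almost surely finite for $n=\infty$ too, since $\ell_i(k)$ decays exponentially and $N_i(t)\sim t/2$. By dominated convergence, we can choose $a_{j+1}\le2^{-j}$ so that both of the following are at most $2^{-j}$:

- the $G$-integral of (21) with $n=n_j$;
- the $G$-integral of (21) over $\theta\notin U_{j+1}$ with $n=\infty$.

**Proof of part (II).** Let $\nu\propto\sum_la_l\delta_{y_l}$, and let $e(n)$ be the corresponding integral. For each finite history, the posteriors under $\nu^{(l)}$ converge in total variation to those under $\nu$. Hence $e_l(n)\to e(n)$. For $n_j\le n\le n_{j+1}$, telescoping gives
$$e(n)\le\frac1j+G(U_{j+1})+\sum_{l\ge j}2^{-l},$$
which tends to zero.

**Proof of part (I).** Let $\theta$ be any of the points $y_l$. It has positive prior mass and is determined by an infinite reward sequence. By martingale convergence, its posterior mass along that sequence tends to one almost surely; this is Doob's consistency argument.

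If one arm were played only finitely often, its frozen posterior would have positive mass above $\theta$, while the other posterior would tend to $\delta_\theta$. Conditional Borel–Cantelli again gives a contradiction. So both posterior masses at $\theta$ tend to one, and $N_1(n)/n\to1/2$ almost surely as before. $\square$

## G Proof of Theorem 4

Assume $\mu_1\ge\mu_2$, write $s=s_n$, and center $S_i(k)$ at $k\mu_i$. After $k$ pulls, the posterior draw of arm $i$ is
$$\mu_i+\frac{s+Y}{k+1},\qquad Y=-\mu_i+S_i(k)+\xi\sqrt{k+1},$$
where $\xi$ is a fresh standard normal variable.

Fix $\beta\in(0,1/4)$. Call a round *good* if $|Y|\le\beta(s+\Delta(k+1))$ for both arms. Let $Z$ be the number of other rounds.

For large $n$, $|\mu_i|\le\beta s/3$. The exponential martingale inequality gives
$$\mathbb P\Big(|S_i(k)|>\tfrac\beta3(s+\Delta k)\text{ for some }k\le n\Big)\le2e^{-c\max\{s^2/n,\ s\Delta\}},$$
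with $c=c(\beta)>0$. In each round, the same bound holds for the event $|\xi|\sqrt{k+1}>\frac\beta3(s+\Delta(k+1))$, because $(s+\Delta x)^2/x\ge\max\{s^2/n,4s\Delta\}$ for $0<x\le n$. Hence
$$\mathbb EZ\le8n\,e^{-c\max\{s^2/n,\ s\Delta\}} .$$
Uniformly in the means, it follows that
$$\mathbb EZ=o(n),\qquad \Delta\,\mathbb EZ\le\frac{8n}{cs}=o(s).\tag{22}$$

Compare the two draws in the last good round in which arm 2 is played. Either $N_2(n)\le Z$, or
$$\frac{(1+\beta)s}{N_2(n)-Z}-\frac{(1-\beta)s}{N_1(n)+1}\ge(1-2\beta)\Delta .\tag{23}$$
Likewise, either $N_1(n)\le Z$, or
$$\frac{(1+\beta)s}{N_1(n)-Z}-\frac{(1-\beta)s}{N_2(n)+1}\ge-(1+2\beta)\Delta .\tag{24}$$

Multiply these inequalities by $n/s$, use $Z=o_p(n)$, and let $\beta\downarrow0$. The function $\lambda\mapsto1/(1-\lambda)-1/\lambda$ is strictly increasing. So (23) gives $N_1(n)/n\ge\lambda(d)-o_p(1)$. For finite $d$, (24) gives the matching upper bound, which is trivial for $d=\infty$. This proves (I).

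By (23),
$$\Delta N_2(n)\le\frac{1+\beta}{1-2\beta}\,s+\Delta Z .$$
With (22), this gives $\sup\mathbb ER_n\le(1+o(1))s$. Conversely, take $\Delta=ds/n$ for a fixed $d$. Part (I) gives
$$\frac{\mathbb ER_n}s\to d\,(1-\lambda(d))=2-\frac1{\lambda(d)},$$
which tends to $1$ as $d\to\infty$. This proves (II). $\square$

## References

Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106, 1602–1614.

Fan, L. and Glynn, P. W. (2021). Diffusion approximations for Thompson sampling. arXiv preprint.

Halder, B., Pan, S. and Khamaru, K. (2025). Stable Thompson sampling: valid inference via variance inflation. arXiv:2505.23260.

Han, Q. (2026). Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 13–20.

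Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*. arXiv:2106.02126.

Kuang, X. and Wager, S. (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science*.

*Limit laws for Beta-Bernoulli multi-armed bandits with Thompson sampling.* arXiv:2612.47415.

Pawel, S. and Held, L. (2025). Stabilizing Thompson sampling with null hypothesis Bayesian response-adaptive randomization. arXiv:2510.01734, revised 2026.

Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.

Simchi-Levi, D., Zheng, Z. and Zhu, F. (2022). A simple and optimal policy design for online learning with safety against heavy-tailed risk. *NeurIPS*.

Yan, S. and Zhong, H. (2026). Optimism stabilizes Thompson sampling for adaptive inference. *COLT*. arXiv:2602.06014.

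Zhang, T. (2022). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science* 4, 834–857.
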